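\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Strongly consistent time series model selection without martingale scores: the exact penalty and the failure of BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study model selection by a penalized contrast when the score is not a martingale difference, as in weak or misspecified time series models. If the variance of the score grows at most linearly, a nondecreasing penalty $\kappa_n=o(n)$ guarantees strong consistency if and only if $\sum_n \log n/(n\kappa_n)<\infty$. The critical penalty is thus slightly above $(\log n)^2$, instead of $\log\log n$, and BIC overfits infinitely often on a bounded, absolutely regular weak white noise. We then determine what strong consistency costs when the procedure may be modified. A majority vote makes every weakly consistent selector strongly consistent. It loses a factor $\log\log n$ in sample size under absolute regularity, and an arbitrarily small power of $\log n$ under strong mixing. No mixing rate is required, and no other conversion improves on either factor.

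\section{Introduction}\label{sec_intro}
Information criteria are routinely applied to time series for which the fitted model is only a working description. An autoregression may give the best linear predictor without giving the conditional mean, and a count model may omit part of the dynamics. It is natural to ask which penalties still identify the right model almost surely in such situations.

\medskip

We use the framework of Kengne (2022). The observations $Y_1,\ldots,Y_n$ come from a stationary process $Y=(Y_t)_{t\in\Z}$. The parameter set $\Theta\subset\R^d$ is compact, and $\M$ is a collection of subsets of $\{1,\ldots,d\}$. The model $m\in\M$ has dimension $|m|$ and parameter set $\Theta(m)=\{\theta\in\Theta:\theta_i=0\text{ for }i\notin m\}$, assumed nonempty. Given a contrast $\widehat\Phi_n(\theta)=\sum_{t=1}^n\widehat\varphi_t(\theta)$ and a penalty $\kappa_n$, set
\begin{equation}\label{crit}
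\widehat\theta(m)\in\underset{\theta\in\Theta(m)}{\operatorname{argmin}}\ \widehat\Phi_n(\theta),\qquad
\widehat C(m)=\widehat\Phi_n\big(\widehat\theta(m)\big)+\kappa_n|m|,\qquad
\widehat m_n\in\underset{m\in\M}{\operatorname{argmin}}\ \widehat C(m).
\end{equation}
The procedure is weakly consistent if $\widehat m_n$ tends to the true model $m^*$ in probability, and strongly consistent if it does so almost surely.

\medskip

Since Hannan and Quinn (1979) and Hannan (1980), the gap between these two properties has been measured by $\log\log n$. The same order appears for Markov chains (van Handel (2011)), mixtures (Gassiat and van Handel (2013)) and affine causal processes (Kengne (2021)). For a general contrast, Kengne (2022) shows that $\kappa_n\to\infty$ gives weak consistency and that a large multiple of $\log\log n$ gives strong consistency. All these results rest on independence or on a martingale structure. For misspecified and weak models, Sin and White (1996) and Boubacar Ma\"inassara and Kokonendji (2016) work under conditions that preserve the law of the iterated logarithm. A different route is to modify the procedure. Nobel (2006) passes from weakly to strongly consistent tests under independence or mixing conditions; see also Ryabko (2019, Section 5.7.1). Yao (2026) shows that this is impossible for general ergodic processes.

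\medskip

This paper removes the martingale assumption and gives exact answers along both routes.
\begin{itemize}
\item[(i)] Of the martingale property we keep only its second order consequence, a variance of order $n$. Then (\ref{crit}) is always strongly consistent if and only if $\sum\log n/(n\kappa_n)<\infty$. This excludes the Hannan--Quinn criterion, every multiple of BIC, and even $\kappa_n=(\log n)^2\log\log n$.
\item[(ii)] For an arbitrary weakly consistent selector, we find the exact loss in sample size needed to make it strongly consistent under mixing with no rate. It is $\log\log n$ for absolutely regular processes, as for independent data. For strongly mixing processes, every power of $\log n$ suffices and nothing smaller does.
\item[(iii)] The results are applied to weak autoregressions and to misspecified multivariate count models.
\end{itemize}
Section 2 states the assumptions and the results. Sections 3 and 4 contain the applications, and Section 5 the proofs.

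\section{Assumptions and asymptotic results}
\subsection{Assumptions}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p$ or $\ell^p(\Z)$, and $\F_u^v=\sigma(Y_t,\,u\le t\le v)$. The mixing coefficients are
\[
\alpha(g)=\sup_{A\in\F_{-\infty}^0,\,B\in\F_{g+1}^\infty}|P(A\cap B)-P(A)P(B)|,\qquad
\beta(g)=\E\ \underset{B\in\F_{g+1}^\infty}{\operatorname{ess\,sup}}\ |P(B\mid\F_{-\infty}^0)-P(B)|.
\]
Recall that $\beta(g)$ is also the total variation distance between the joint law of $((Y_t)_{t\le0},(Y_t)_{t>g})$ and the product of its marginals. A stationary process is \emph{strongly mixing} if $\alpha(g)\to0$ and \emph{absolutely regular} if $\beta(g)\to0$. Either property implies ergodicity. For the criterion (\ref{crit}), consider the following conditions.
\begin{enumerate}
\item[(\textbf{A1}):] $Y$ is stationary and ergodic, with values in a standard Borel space.
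\item[(\textbf{A2}):] $\widehat\Phi_n$ is continuous, and $\widehat\Phi_n/n$ converges a.s., uniformly on $\Theta$, to a deterministic function $\phi$. This function has a unique minimizer $\theta^*$, which is interior to $\Theta$. Among the $m\in\M$ with $\theta^*\in\Theta(m)$ there is a smallest one for inclusion, denoted by $m^*$.
\item[(\textbf{A3}):] There are a stationary sequence $(X_t)$ in $\R^d$ and $\sigma^2<\infty$ such that $S_n=X_1+\cdots+X_n$ satisfies
\begin{equation}\label{var}
\E\|S_n\|^2\le\sigma^2n\quad\text{for all }n\ge1,
\end{equation}
and the remainder $\nabla\widehat\Phi_n(\theta^*)-S_n$ is $O_P(\sqrt n)$ and a.s.\ $O(\sqrt n\log n)$.
\item[(\textbf{A4}):] On a ball centered at $\theta^*$, $\widehat\Phi_n$ is twice continuously differentiable and $\nabla^2\widehat\Phi_n/n$ converges a.s., uniformly, to a deterministic function $F$ with $F(\theta^*)$ positive definite.
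\end{enumerate}

\begin{rmrk}\rm
These conditions are modeled on those of Kengne (2022), where $(X_t)$ is required to be a square integrable martingale difference sequence. Condition (\ref{var}) holds whenever $(X_t)$ is centered and uncorrelated, or centered with summable autocovariances or a bounded spectral density.
\end{rmrk}

\subsection{Asymptotic results}
The first theorem identifies the penalties that guarantee strong consistency. A \emph{weak white noise} is a centered, uncorrelated, stationary sequence with positive variance. Its autoregressive order is zero.

\begin{thm}\label{th1}
Let $(\kappa_n)$ be positive and nondecreasing, with $\kappa_n=o(n)$.
\begin{enumerate}
\item Under (\textbf{A1})--(\textbf{A4}), $\widehat m_n\to m^*$ in probability if $\kappa_n\to\infty$, and $\widehat m_n\to m^*$ a.s.\ if
\begin{equation}\label{series}
\sum_{n\ge2}\frac{\log n}{n\,\kappa_n}<\infty .
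\end{equation}
\item Suppose that (\ref{series}) fails, and let $0<a<1$. There is a weak white noise with $|Y_t|\le2$ and $\beta(g)=O(g^{-a})$ such that, for least squares selection among the autoregressive orders $0,\ldots,d$ (any $d\ge1$):
\begin{itemize}
\item (\textbf{A1})--(\textbf{A4}) hold and $\nabla\widehat\Phi_n(\theta^*)/\sqrt n$ is asymptotically normal;
\item almost surely, $\widehat m_n\ne m^*$ for infinitely many $n$.
\end{itemize}
\end{enumerate}
\end{thm}
For instance, $\kappa_n=(\log n)^2(\log\log n)^c$ guarantees strong consistency exactly when $c>1$. The proof also gives an exact strong law of large numbers.

\begin{thm}\label{th2}
Let $(\kappa_n)$ be positive and nondecreasing. Then $X_1+\cdots+X_n=o(\sqrt{n\kappa_n})$ a.s.\ for every strictly stationary orthonormal sequence $(X_t)$ if and only if (\ref{series}) holds.
\end{thm}
Without stationarity, the exact condition is $\sum(\log n)^2/(n\kappa_n)<\infty$, by the Rademacher--Menshov theorem and Tandori (1957). Stationarity therefore saves precisely one logarithm. Closely related sufficient conditions for rates in the ergodic theorem are due to Cuny (2011). To our knowledge, the exact test is new.

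\medskip

We now allow the procedure to be changed, and no longer assume that it comes from a contrast. A \emph{selector} is any sequence of measurable maps $\widehat m_k:E^k\to\M$, where $E$ is a standard Borel space and $\M$ is countable. Let $(r_n)$ be nondecreasing, with $r_n\ge4$ and $r_n=o(n)$. We call $(r_n)$ an \emph{admissible price} for a class $\mathcal C$ of stationary laws if, for all $E$, $\M$ and every selector $(\widehat m_n)$, there are a selector $(\widetilde m_n)$ and a constant $C\ge1$ such that, for all $P\in\mathcal C$ and $m\in\M$:
\begin{enumerate}
\item[(\textbf{P1}):] if $\widehat m_n\to m$ in $P$-probability, then $\widetilde m_n\to m$ $P$-a.s.;
\item[(\textbf{P2}):] $P(\widetilde m_n\ne m)\le C\sup_{k\ge n/r_n}P(\widehat m_k\ne m)$ for all $n$.
\end{enumerate}
Property (\textbf{P2}) says that whatever $\widehat m$ finds reliably from $n/r_n$ observations onwards, $\widetilde m$ finds reliably from $n$ observations.

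Let $b_n$ be the least of the integers $1,2,4,\ldots$ that is at least $n/r_n$. The \emph{vote} is the most frequent value among
\begin{equation}\label{vote}
\widehat m_{b_n}(Y_{t+1},\ldots,Y_{t+b_n}),\qquad 0\le t\le n-b_n,
\end{equation}
with ties broken by a fixed ordering of $\M$.

\begin{thm}\label{th3}
\begin{enumerate}
\item $(r_n)$ is an admissible price for the absolutely regular laws if and only if
\[\liminf_{n\to\infty}\frac{r_n}{\log\log n}>0.\]
\item $(r_n)$ is an admissible price for the strongly mixing laws if and only if
\[\liminf_{n\to\infty}\frac{\log r_n}{\log\log n}>0.\]
\end{enumerate}
In each case, when the condition holds, the vote satisfies (\textbf{P1}) and (\textbf{P2}) with $C=2$.
\end{thm}
The windows in (\ref{vote}) are those of subsampling (Politis and Romano (1994)). The necessity in the first part holds already for independent data, and is a form of the phenomenon found by Farrell (1964). The new assertions are the other three. The usual deviation bounds for votes and medians over blocks contain an additive mixing term (see for instance Lovas and Tukora (2026)), which cannot be summed when no rate is available.

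\section{Application to weak autoregressions}\label{sec_ar}
Let $Y$ be real valued, centered, stationary, ergodic and square integrable. Assume that $Z_t=(Y_{t-1},\ldots,Y_{t-d})^T$ has an invertible covariance matrix. Let $\theta^{*T}Z_t$ be the linear projection of $Y_t$ on $Z_t$, with $\theta^*$ interior to $\Theta$, and put $\varepsilon_t=Y_t-\theta^{*T}Z_t$. We do not assume that $\E(\varepsilon_t\mid\F_{-\infty}^{t-1})=0$. Such linear representations of nonlinear processes are studied by Francq and Zako\"ian (1998). The competing models are $\emptyset,\{1\},\ldots,\{1,\ldots,d\}$, and the contrast is
\begin{equation}\label{ls}
\widehat\Phi_n(\theta)=\sum_{t=1}^n\Big(Y_t-\sum_{i=1}^{\min(d,t-1)}\theta_iY_{t-i}\Big)^2 .
\end{equation}

Let us verify the assumptions. The contrast is quadratic in $\theta$, so the ergodic theorem gives (\textbf{A2}) and (\textbf{A4}). Take $X_t=-2\varepsilon_tZ_t$, which is centered. The remainder in (\textbf{A3}) involves only the first $d$ terms. Hence (\textbf{A3}) holds as soon as the sample autocovariances at lags $0,\ldots,d$ have variance $O(1/n)$. By Theorem \ref{th1}, (\ref{series}) is the exact condition for strong consistency over the autoregressions that satisfy (\textbf{A3}).

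\begin{rmrk}\rm
\begin{enumerate}
\item In our counterexample, the reduction in the residual sum of squares from order $0$ to order $1$, divided by $\kappa_n$, is a.s.\ unbounded. The residual variances $\widehat\sigma_p^2$ converge to a positive constant. So the failure also affects the usual form $n\log\widehat\sigma_p^2+p\log n$ of BIC, although this criterion is weakly consistent there.
\item The change of regime is abrupt. If $Y$ is bounded and $\beta(g)=O(g^{-a})$ with $a>1$, the score obeys the law of the iterated logarithm (Rio (1995)), and $\kappa_n/\log\log n\to\infty$ suffices. For every $a<1$, the whole of (\ref{series}) is needed.
\item The loss is due to the criterion rather than to the data. Suppose that $Y$ is absolutely regular and satisfies (\textbf{A3}), and take any $\kappa_n\to\infty$ with $\kappa_n=o(n)$. By Theorems \ref{th1} and \ref{th3}, the vote over windows of length about $n/\log\log n$ is strongly consistent. This covers the counterexample.
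\end{enumerate}
\end{rmrk}

\section{Application to misspecified multivariate count models}
Let $Y_t=(Y_{t,1},\ldots,Y_{t,d_y})^T$ be a stationary, ergodic, square integrable count process. Let $Z_{t,1},\ldots,Z_{t,d_y}\in\R^d$ be fixed bounded functions of $(Y_{t-1},\ldots,Y_{t-q})$ such that $\sum_i\E Z_{0,i}Z_{0,i}^T$ is invertible. The log-linear Poisson quasi likelihood gives the contrast
\[
\widehat\Phi_n(\theta)=\sum_{t=q+1}^n\sum_{i=1}^{d_y}\big(e^{\theta^TZ_{t,i}}-Y_{t,i}\,\theta^TZ_{t,i}\big).
\]
Let $\Theta$ be convex, and let $\M$ consist of all subsets of $\{1,\ldots,d\}$. The limit $\phi$ is strictly convex. If its minimizer $\theta^*$ is interior to $\Theta$, the uniform ergodic theorem yields (\textbf{A2}) and (\textbf{A4}). The score has increments
\[X_t=\sum_{i=1}^{d_y}\big(e^{\theta^{*T}Z_{t,i}}-Y_{t,i}\big)Z_{t,i}.\]
They are centered, but in general they are not martingale differences when the conditional mean is misspecified. If their autocovariances are summable, then (\textbf{A3}) holds, and under (\ref{series}) the support of $\theta^*$ is recovered almost surely.

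\begin{rmrk}\rm
Theorem \ref{th3} needs no smoothness, identifiability or moment condition. It applies to any criterion known to be weakly consistent, once the data are strongly mixing. For example, Mendes (2026) gives conditions for weak consistency in non-identifiable models and leaves strong consistency open. For mixing data, Theorem \ref{th3} provides it for the vote, though not for the criterion itself. Our lower bound under strong mixing uses a selection problem about the tail of a count series. We do not claim that it holds for every particular contrast.
\end{rmrk}

\section{Proofs of the main results}
The letter $K$ denotes a finite constant that may change from line to line.

\subsection{Proof of Theorem \ref{th1}}
Put $N_l=2^{2^l}$. The sum of $(\log n)/n$ over $N_l\le n<N_{l+1}$ is of exact order $4^l$. Since $(\kappa_n)$ is nondecreasing, (\ref{series}) is equivalent to
\begin{equation}\label{series2}
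\sum_{l}4^l/\kappa_{N_l}<\infty .
\end{equation}
In particular, it implies $\kappa_n/(\log n)^2\to\infty$. The following lemma is proved at the end of this subsection. Its dyadic use of the maximal ergodic theorem is in the spirit of Cuny (2017).

\begin{lem}\label{lem_max}
If $(X_t)$ is stationary and satisfies (\ref{var}), then for all integers $J\ge1$ and all $x>0$,
\[P\Big(\max_{1\le n<2^J}\|S_n\|^2/n>x\Big)\le4\sigma^2J^2/x .\]
Consequently, $\|S_n\|^2=o(n\kappa_n)$ a.s.\ under (\ref{series}).
\end{lem}

\noindent 1. If $m\not\supseteq m^*$, the compact set $\Theta(m)$ does not contain $\theta^*$. By (\textbf{A2}) and $\kappa_n=o(n)$,
\[\big(\widehat C(m)-\widehat C(m^*)\big)/n\longrightarrow\min_{\Theta(m)}\phi-\phi(\theta^*)>0\quad\text{a.s.}\]
If $m\supsetneq m^*$, then $\widehat\theta(m)\to\theta^*$ a.s.\ by (\textbf{A2}). By (\textbf{A4}), there are $c>0$ and a ball around $\theta^*$ on which, a.s.\ for large $n$, all eigenvalues of $\nabla^2\widehat\Phi_n$ exceed $2cn$. With $\Delta=\|\widehat\theta(m)-\theta^*\|$, Taylor's formula gives
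\[\widehat\Phi_n(\widehat\theta(m))-\widehat\Phi_n(\theta^*)\ge cn\Delta^2-\|\nabla\widehat\Phi_n(\theta^*)\|\Delta\ge-\|\nabla\widehat\Phi_n(\theta^*)\|^2/(4cn).\]
Also $\widehat\Phi_n(\widehat\theta(m^*))\le\widehat\Phi_n(\theta^*)$. Hence, a.s.\ for large $n$,
\[\widehat C(m)-\widehat C(m^*)\ge\kappa_n-\|\nabla\widehat\Phi_n(\theta^*)\|^2/(4cn).\]
The last term is $O_P(1)$ by (\textbf{A3}). Under (\ref{series}) it is a.s.\ $o(\kappa_n)$, by (\textbf{A3}) and Lemma \ref{lem_max}. As $\M$ is finite, both assertions follow.

\medskip

\noindent 2. We hide in the score the increments of a process with rare, high peaks. The peaks have the logarithmic profile familiar from Menshov's counterexample for orthogonal series, which spreads their variance over many scales. Coboundaries were used in a related way by Giraudo and Voln\'y (2014).

\medskip

(i) \emph{The peaks.} Choose $0<\epsilon<1/4$ with $(1-4\epsilon)/(1+4\epsilon)\ge a$. Set
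\[x_l=\min(1,4^l/\kappa_{N_l}),\qquad A_l=1+\sum_{i\le l}x_i,\qquad\delta_l=x_l/A_l .\]
Since (\ref{series2}) fails, $A_l\to\infty$, and $\sum\delta_l=\infty$ by the Abel--Dini theorem. We keep only the indices in $\mathcal L=\{l\ge l_0:\delta_l\ge2^{-l}\}$, where $l_0$ is fixed below. Then $\sum_{l\in\mathcal L}\delta_l=\infty$ still holds. For $l\in\mathcal L$ define
\[\lambda_l=\delta_l/N_l,\qquad I_l=\big\{i\in\N:(\tfrac12+\epsilon)2^l\le i\le(\tfrac12+2\epsilon)2^l\big\},\]
and, for $u\in\Z$,
\[\tau_i(u)=(1-2^{-i}|u|)_+,\qquad w_l(u)=\lambda_l^{-1/2}\sum_{i\in I_l}\tau_i(u).\]
The sets $I_l$ are disjoint, and $w_l(u)=0$ for $|u|\ge D_l:=N_l^{1/2+2\epsilon}$. The Lipschitz constant of $w_l$ is at most $2(2^lN_l)^{1/2}N_l^{-1/2-\epsilon}$. Take $l_0$ so large that this is at most $1$, and $|I_l|\ge\epsilon2^{l-1}$, for all $l\ge l_0$.

Let $\zeta_{l,u}$, $l\in\mathcal L$, $u\in\Z$, be independent Bernoulli variables with means $\lambda_l$. Put
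\[G_t=\sup_{l,u}\zeta_{l,u}w_l(t-u),\qquad s_t=G_t-G_{t-1}.\]
Since $\sum\lambda_lD_l<\infty$, only finitely many terms in this supremum are nonzero, almost surely. The process $G$ is stationary and $|s_t|\le1$.

\medskip

(ii) \emph{The variance.} We have $\|\tau_i\|_2^2\le2^{i+1}$ and $\|\tau_i(\cdot+1)-\tau_i\|_2^2=2^{1-i}$. Therefore
\[\|\tau_i(\cdot+n)-\tau_i\|_2\le3\min(2^{i/2},n2^{-i/2}),\]
and the sum of these bounds over $i\ge0$ is at most $K\sqrt n$. Moreover,
\[(G_n-G_0)^2\le\sum_{l,u}\zeta_{l,u}\big(w_l(n-u)-w_l(-u)\big)^2 .\]
As the $I_l$ are disjoint, we obtain
\begin{equation}\label{varG}
\E(G_n-G_0)^2\le\sum_{l\in\mathcal L}\Big(\sum_{i\in I_l}\|\tau_i(\cdot+n)-\tau_i\|_2\Big)^2\le Kn .
\end{equation}
In particular $(n\E s_0)^2\le Kn$ for all $n$, so $\E s_0=0$.

\medskip

(iii) \emph{The large values.} Consider the event that $\zeta_{l,n}=1$ for some $n\in(N_l/2,N_l]$. Its probability is at least $1-e^{-\delta_l/2}\ge\delta_l/4$. These events are independent, so infinitely many occur almost surely. For such $l$ and $n$,
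\[\frac{G_n^2}{n}\ge\frac{|I_l|^2}{\delta_l}\ge\frac{\epsilon^2}{4}A_l\max(4^l,\kappa_{N_l}).\]
Hence
\begin{equation}\label{large}
\limsup_{n\to\infty}\frac{G_n^2}{n\max(\kappa_n,(\log n)^2)}=\infty\quad\text{a.s.}
\end{equation}

(iv) \emph{The observations.} Let $(\xi_t)$ be independent symmetric signs, independent of $\zeta$, and define
\[Y_t=\xi_t+s_t\xi_{t-1}.\]
This is a stationary function of an i.i.d.\ sequence, hence ergodic. It is centered, $|Y_t|\le2$ and $\E Y_t^2\ge1$.

For $h\ge1$, expand $Y_tY_{t-h}$. Apart from the term $s_t\xi_{t-1}^2=s_t$, present only when $h=1$, every term is a product $\xi_u\xi_v$ with $u>v$, multiplied by a bounded function of $\zeta$. Thus $Y$ is a weak white noise, $\theta^*=0$ and $m^*=\emptyset$. Grouping the terms according to $u$ gives
\begin{equation}\label{decomp}
\sum_{t=h+1}^nY_tY_{t-h}=(G_n-G_0)\one_{h=1}+M_{n,h}+O(1).
\end{equation}
Here the $O(1)$ is bounded by a constant, and $(M_{n,h})_{h\le d}$ is a martingale for the filtration $\sigma(\zeta,\xi_u,u\le n)$, with bounded stationary ergodic increments. Now (\ref{varG}) gives (\textbf{A3}), and the other assumptions were checked in Section \ref{sec_ar}. Since $G_n-G_0=O_P(1)$, the martingale central limit theorem gives the asymptotic normality of the score.

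By Azuma's inequality and the Borel--Cantelli lemma, $M_{n,1}=O(\sqrt{n\log n})$ a.s. For large $n$, the least squares estimator of order one lies in $\Theta$, and
\[\widehat C(\emptyset)-\widehat C(\{1\})=\frac{\big(\sum_{t=2}^nY_tY_{t-1}\big)^2}{\sum_{t=1}^{n-1}Y_t^2}-\kappa_n .\]
The denominator is at most $4n$. By (\ref{large}) and (\ref{decomp}), the ratio of the first term to $\kappa_n$ is a.s.\ unbounded. Therefore $\widehat m_n\ne\emptyset$ infinitely often.

\medskip

(v) \emph{The mixing rate.} Let $g\ge1$. Replace $\zeta_{l,u}$ by $0$ whenever the support of $w_l(\cdot-u)$ meets both $(-\infty,0]$ and $[g,\infty)$. This makes $(Y_t)_{t\le0}$ and $(Y_t)_{t>g}$ independent. It changes the process with probability at most
\[e(g)=\sum_{l:\,2D_l\ge g}3D_l/N_l .\]
Since $D_l/N_l=D_l^{-(1-4\epsilon)/(1+4\epsilon)}$ and $D_{l+1}=D_l^2$, we get $\beta(g)\le3e(g)\le Kg^{-a}$. \fin

\noindent{\bf Proof of Lemma \ref{lem_max}.}
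For $i\ge0$ let
\[M_i=\sup_{L\ge1}\frac1{L2^i}\sum_{k=0}^{L-1}\|S_{(k+1)2^i}-S_{k2^i}\|^2 .\]
The summands form a stationary sequence in $k$. The maximal ergodic inequality gives $P(M_i>x)\le\sigma^2/x$, and so $\E(\sqrt{M_i}-y)_+\le\sigma^2/y$ for $y>0$.

Let $n<2^J$. Its binary expansion splits $(0,n]$ into intervals $(k2^i,(k+1)2^i]$, with at most one for each $i<J$. The increment of $S$ over such an interval has squared norm at most $(k+1)2^iM_i\le nM_i$. Thus
\[\|S_n\|/\sqrt n\le\sum_{i<J}\sqrt{M_i}\le Jy+\sum_{i<J}(\sqrt{M_i}-y)_+ .\]
By Markov's inequality, the right side exceeds $2Jy$ with probability at most $\sigma^2/y^2$. Taking $y=\sqrt x/(2J)$ proves the inequality. For the last assertion, let $\eta>0$, take $J=2^{l+1}$ and $x=\eta\kappa_{N_l}$, and apply (\ref{series2}) and the Borel--Cantelli lemma. \fin

\subsection{Proof of Theorem \ref{th2}}
Sufficiency is contained in Lemma \ref{lem_max}. Suppose that (\ref{series}) fails. Steps (i) and (iii) above did not use $\kappa_n=o(n)$. With their notation, put
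\[G'_t=\sum_{l,u}\zeta_{l,u}w_l(t-u)\ge G_t .\]
The increments of $G'$ are a sum over $l$ of independent moving averages. These are centered, because the increments of $w_l$ sum to zero. Normalize spectral densities so that an orthonormal sequence has density $1$. The densities of these moving averages then add up to
\[f(x)=\sum_{l\in\mathcal L}(1-\lambda_l)\,4\sin^2(x/2)\Big(\sum_{i\in I_l}\widehat\tau_i(x)\Big)^2\le\Big(|x|\sum_{i\ge0}\widehat\tau_i(x)\Big)^2,\qquad 0<|x|\le\pi .\]
The Fourier transform $\widehat\tau_i$ is a Fej\'er kernel, so $0\le\widehat\tau_i(x)\le\min(2^i,\pi^22^{-i}x^{-2})$. Hence $f\le K_0$ for some constant $K_0>0$.

Let $(\gamma_t)$ be an independent centered Gaussian sequence with spectral density $K_0-f$. Then $X_t=(G'_t-G'_{t-1}+\gamma_t)/\sqrt{K_0}$ is stationary and orthonormal. The sum $\gamma_1+\cdots+\gamma_n$ has variance at most $K_0n$, so it is a.s.\ $O(\sqrt{n\log n})$. By (\ref{large}), $\limsup(X_1+\cdots+X_n)^2/(n\kappa_n)=\infty$ a.s. \fin

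\subsection{Proof of Theorem \ref{th3}: sufficiency}
Let $\widetilde m_n$ be the vote. If $\widetilde m_n\ne m$, at least half of the values in (\ref{vote}) differ from $m$. Markov's inequality and stationarity give (\textbf{P2}) with $C=2$.

We work on the canonical space with shift $T$. Suppose that $\widehat m_n\to m$ in probability. For $k=2^j$ put
\[e_{j,t}=\one\{\widehat m_k(Y_{t+1},\ldots,Y_{t+k})\ne m\},\qquad\delta_j=\E e_{j,0}\to0,\qquad R_j=r_{2^j}/4\ge1 .\]
If $n$ is large and $b_n=2^j$, then $b_n<2n/r_n\le n/2$, and the number of windows is at least $n/2\ge R_j2^j$. So (\textbf{P1}) will follow from
\begin{equation}\label{goal}
\Delta_j:=\sup_{N\ge R_j2^j}\frac1N\sum_{t=0}^{N-1}e_{j,t}\longrightarrow0\quad\text{a.s.}
\end{equation}
In both parts we fix one gap $g$ and discard the times at which the past and the future are too dependent. These times do not depend on $j$, so the ergodic theorem controls them without any rate. For absolutely regular processes this device goes back to Marton and Shields (1994). Fix $\eta>0$.

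\medskip

\noindent 1. There is $\gamma>0$ such that $R_j\ge\gamma\log j$ for large $j$. Choose $\lambda$ with $\lambda\eta-1\ge\max(1,4/\gamma)$, put $\rho=e^{-\lambda}/2$, and choose $g$ with $\beta(g)\le\eta\rho$.

Let $V$ be the essential supremum in the definition of $\beta(g)$. Put $V_t=V\circ T^{t-g}$ and $e'_t=e_{j,t}\one\{V_t\le\rho\}$. Take $j$ so large that $k\ge g$ and $\delta_j\le\rho$. Then $e'_t$ is $\F_{-\infty}^{t+k}$-measurable and $\E(e'_t\mid\F_{-\infty}^{t-g})\le2\rho$. With $h=2k$, successive conditioning gives, for every integer $c$,
\[\E\exp\Big(\lambda\sum_{i=0}^{L-1}e'_{c+ih}\Big)\le(1+2\rho e^\lambda)^L\le e^L .\]
Averaging over $0\le c<h$ with Jensen's inequality, and then applying Markov's inequality, we find
\[P\Big(\sum_{t=0}^{Lh-1}e'_t>\eta Lh\Big)\le e^{-(\lambda\eta-1)L}.\]
The sum of these bounds over $L\ge R_j/2$ is at most $2j^{-2}$. So a.s., for large $j$, none of these events occurs. The proportion of $t\in[0,N)$ with $V_t>\rho$ tends a.s.\ to $P(V>\rho)\le\eta$. For $N\ge R_jk$, take $L=\lceil N/h\rceil$, so that $L\ge R_j/2$ and $Lh\le3N$. We obtain $\limsup\Delta_j\le4\eta$ a.s., which proves (\ref{goal}).

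\medskip

\noindent 2. The next lemma shows that strong mixing also decorrelates rare events, outside two small sets. Conditions of this type were used as hypotheses by Bradley and Peligrad (1986). Its proof is at the end of this subsection.

\begin{lem}\label{lem_exc}
For every $g\ge0$ and $\rho>0$ there are $D\in\F_{-\infty}^0$ and $D'\in\F_{g+1}^\infty$ with $P(D)+P(D')\le4\alpha(g)/\rho$ such that, for all $A\in\F_{-\infty}^0$ and $B\in\F_{g+1}^\infty$,
\[P(A\cap B)\le P(A)P(B)+\rho\big(P(A)+P(B)\big)+P(A\cap D)+P(B\cap D').\]
\end{lem}

There is $\gamma>0$ such that $R_j\ge j^\gamma$ for large $j$. Choose successively $p\ge3$, $\rho$ and $g$ with
\[(3/4)^p\le8^{-2/\gamma},\qquad\rho=4^{-p}/210,\qquad256\,\alpha(g)/\rho^2\le\eta .\]

(i) \emph{Good times.} Let $u\le c$ and $c+g<v$. Say that $c$ is \emph{good for} $[u,v]$ if
\[P(T^{-c}D\mid\F_u^c)\le\rho\quad\text{and}\quad P(T^{-c}D'\mid\F_{c+g+1}^v)\le\rho,\]
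the versions being obtained by shifting those for $c=0$. Say that $c$ is \emph{exceptional} if it fails to be good for some such interval. By Doob's inequality,
\begin{equation}\label{exc}
P(0\text{ is exceptional})\le\big(P(D)+P(D')\big)/\rho\le\eta/64 .
\end{equation}
Let $A\in\F_u^c$ and $B\in\F_{c+g+1}^v$. Intersect $A$ with the first condition of goodness and $B$ with the second, and apply Lemma \ref{lem_exc}. This gives
\begin{equation}\label{cut}
P\big(A\cap B\cap\{c\text{ is good for }[u,v]\}\big)\le P(A)P(B)+2\rho\big(P(A)+P(B)\big).
\end{equation}

(ii) \emph{A tree of blocks.} Take $j$ so large that $k>g$ and $\delta_j\le\eta\rho$. The blocks of level $s\ge0$ are the integer intervals $[i\ell_s,(i+1)\ell_s)$, where $\ell_s=4k\,8^s$. For a block $I=[y,y+\ell)$, put $\bar I=[y,y+\ell+k]$, and call $[y+\ell/4,y+\ell/2)$ its \emph{core}.

A block $I$ of positive level is the union of eight consecutive blocks $I_1,\ldots,I_8$ of the previous level. Call $I$ \emph{sound} if, in the core of each $I_i$, at least half of the times are good for $\bar I$. A block that is not sound contains at least $|I|/64$ exceptional times. Define
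\[Z_I=\frac1{|I|}\sum_{t\in I}e_{j,t}\ \text{ at level }0,\qquad Z_I=\one\{I\text{ is sound}\}\,\frac18\sum_{i=1}^8Z_{I_i}\ \text{ at positive levels}.\]
Then $Z_I\in[0,1]$ is a function of $(Y_t)_{t\in\bar I}$, its law depends only on the level, and $\E Z_I\le\delta_j$. By induction on the level,
\begin{equation}\label{tree}
\sum_{t\in I}e_{j,t}\le|I|Z_I+64\,\#\{\text{exceptional times in }I\}.
\end{equation}

(iii) \emph{Contraction.} Put $W_I=(Z_I-\eta)_+$ and $W_i=W_{I_i}$. Among the three largest of the $W_i$, two have nonadjacent indices. Hence, by convexity,
\begin{equation}\label{rec}
W_I\le\tfrac14\max_iW_i+\one\{I\text{ is sound}\}\max_{i'\ge i+2}\min(W_i,W_{i'}).
\end{equation}
Fix $i'\ge i+2$ and $x\ge0$, and let $q(x)=P(W_1>x)\le\delta_j/\eta\le\rho$. If $c$ is in the core of $I_{i+1}$, then $\bar I_i\subset(-\infty,c]$ and $\bar I_{i'}\subset(c+g,\infty)$. The indicator of soundness is at most twice the proportion of such $c$ that are good for $\bar I$. Therefore (\ref{cut}) yields
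\[P(W_i>x,\ W_{i'}>x,\ I\text{ is sound})\le2\big(q(x)^2+4\rho q(x)\big)\le10\rho\,q(x).\]
Integrate against $px^{p-1}dx$ and sum over the $21$ pairs $(i,i')$. By (\ref{rec}),
\[\|W_I\|_p\le\big(8^{1/p}/4+(210\rho)^{1/p}\big)\|W_1\|_p\le\tfrac34\|W_1\|_p .\]
It follows that $P(Z_{[0,\ell_s)}>2\eta)\le\eta^{-p}(3/4)^{ps}\le\eta^{-p}8^{-2s/\gamma}$.

\medskip

(iv) \emph{Conclusion.} The sum of the last bound over all $s$ with $8^s\ge j^\gamma/4$ is at most $Kj^{-2}$. So a.s., for large $j$, we have $Z_{[0,\ell_s)}\le2\eta$ for all these $s$. Given $N\ge R_jk$, take the least $s$ with $\ell_s\ge N$. Then $8^s\ge j^\gamma/4$ and $\ell_s\le8N$. By (\ref{tree}), (\ref{exc}) and the ergodic theorem, $\limsup\Delta_j\le24\eta$ a.s. This proves (\ref{goal}). \fin

\noindent{\bf Proof of Lemma \ref{lem_exc}.}
Call a pair $(A,B)\in\F_{-\infty}^0\times\F_{g+1}^\infty$ \emph{bad} if $\Cov(\one_A,\one_B)>\rho(P(A)+P(B))$. Take a maximal family of bad pairs $(A_i,B_i)$ in which the $A_i$ are disjoint and the $B_i$ are disjoint. It is countable, because its sets have positive probability. Put $D=\bigcup A_i$ and $D'=\bigcup B_i$.

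For any finite subfamily and any signs $\epsilon_i$, the variables $\sum\epsilon_i\one_{A_i}$ and $\sum\epsilon_i\one_{B_i}$ are bounded by $1$, so their covariance is at most $4\alpha(g)$. Averaging over the signs gives $\sum\Cov(\one_{A_i},\one_{B_i})\le4\alpha(g)$. Thus $\rho(P(D)+P(D'))\le4\alpha(g)$. By maximality, $(A\setminus D,B\setminus D')$ is never bad, and the stated inequality follows. \fin

\subsection{Proof of Theorem \ref{th3}: necessity}
Let $\M=\{0,1\}$, $n_j=j!$ and $r(j)=r_{n_j}$. Note that $\log\log n\sim\log j$ uniformly for $n_j\le n\le n_{j+1}$. Both parts use the following lemma.

\begin{lem}\label{lem_low}
Let $(\widetilde m_n)$ be a selector, $P$ a law and $\mathcal J\subset\N$. Suppose that there are laws $Q_j$ and numbers $\delta_j\ge0$, with $\sum_{j\in\mathcal J}\delta_j=\infty$, such that for large $j\in\mathcal J$:
\begin{itemize}
\item[(a)] $P$ and $Q_j$ are within $1/8$ in total variation on $\F_1^{n_{j-1}}$;
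\item[(b)] $Q_j(\widetilde m_{n_j}=1)\ge3/4$;
\item[(c)] $P(B)\ge\delta_j$ for every $B\in\F_1^{n_j}$ with $Q_j(B)\ge1/2$.
\end{itemize}
Then $P(\widetilde m_n\to0)<1$.
\end{lem}
Indeed, otherwise there is $J$ with $P(\widetilde m_{n_i}=0\text{ for all }i\ge J)\ge7/8$. The events
\[B_j=\{\widetilde m_{n_i}=0\text{ for }J\le i<j,\ \widetilde m_{n_j}=1\},\qquad j>J,\]
are disjoint. By (a) and (b), $Q_j(B_j)\ge1/2$ for large $j\in\mathcal J$. Then (c) gives $\sum P(B_j)=\infty$, which is impossible.

\medskip

\noindent 1. Suppose that $\liminf r_n/\log\log n=0$. By monotonicity, $\liminf r(j)/\log j=0$. Choose a concave nondecreasing function $\kappa:[0,\infty)\to[1,\infty)$ that tends to infinity so slowly that $\liminf\kappa(n_j)r(j)/\log j=0$. On $E=\{-1,1\}$, consider
\[\widehat m_k=\one\{(Y_1+\cdots+Y_k)^2>k\kappa(k)\}.\]
Under the law $P$ of independent symmetric signs, $\widehat m_k\to0$ in probability. Suppose that $(\widetilde m_n)$ satisfies (\textbf{P2}), and put $A=16C$.

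Let $\mathcal J$ be a union of infinitely many disjoint integer intervals $(J/2,J]$, each with $A\kappa(n_J)r(J)\le\frac12\log J$. For $j\in\mathcal J$, let $Q_j$ be the law of independent signs with mean $\theta_j=(A\kappa(n_j)r(j)/n_j)^{1/2}$. Then $n_j\theta_j^2\le\frac12\log(2j)$.

The function $\kappa$ is nondecreasing and $\kappa(k)/k$ is nonincreasing. Hence $k\theta_j^2\ge A\kappa(k)$ for all $k\ge n_j/r(j)$. For these $k$, Chebyshev's inequality gives $Q_j(\widehat m_k\ne1)\le4/(k\theta_j^2)\le4/A$. So (\textbf{P2}) implies (b).

On $\F_1^n$, the density $dQ_j/dP$ has second moment $(1+\theta_j^2)^n\le e^{n\theta_j^2}$ under $P$. Since $n_{j-1}\theta_j^2\to0$, this gives (a). By the Cauchy--Schwarz inequality it also gives (c) with $\delta_j=(2j)^{-1/2}/4$, and the sum of these numbers over $\mathcal J$ diverges. By Lemma \ref{lem_low}, (\textbf{P1}) fails.

\medskip

\noindent 2. Suppose that $\liminf\log r_n/\log\log n=0$, so that $\liminf\log r(j)/\log j=0$. On $E=\{0,1,2,\ldots\}$, let $\widehat m_k=1$ if some value $y\ge1$ occurs at least $k/y!$ times among $Y_1,\ldots,Y_k$, and $\widehat m_k=0$ otherwise. Suppose that $(\widetilde m_n)$ satisfies (\textbf{P2}), and put $A=16C$. We construct a strongly mixing law for which (\textbf{P1}) fails.

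\medskip

(i) \emph{A cluster process.} For $p=4,5,\ldots$, choose integers $J_p$ with $J_{p+1}\ge2J_p$ such that $L_p=\lceil20Ar(J_p)\rceil$ satisfies $pL_p^p\le\sqrt{J_p}$. Let $\mathcal J$ be the union of the integer intervals $(J_p/2,J_p]$. For $j\in(J_p/2,J_p]$ set
\[p_j=p,\qquad\lambda_j=\frac1{pn_j},\qquad q_j=\frac{L_p}{20n_j}\in(0,1).\]
A \emph{cluster of type $j$} is a set $x=\{t_1<\cdots<t_N\}\subset\Z$. Such clusters start at Poisson rate $\lambda_j$ per site. Their size satisfies $P(N\ge a)=a^{-p}$, and their gaps are independent and geometric with parameter $q_j$. Formally, the pairs $(j,x)$ form a Poisson process on a countable set, with intensity
\[\nu(j,x)=\lambda_j\,\mu_N\,q_j^{N-1}(1-q_j)^{t_N-t_1+1-N},\qquad\mu_N=N^{-p}-(N+1)^{-p}.\]
Since $p\ge4$, we have $\E N\le2$ and $\E N^2\le3$. Each time $t$ lies a.s.\ in finitely many clusters, because $\sum\lambda_j<\infty$. Let $Y_t$ be the largest of their types, with $Y_t=0$ if there is none. Let $P$ be the law of this stationary process.

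\medskip

(ii) \emph{The past and the future of one cluster.} Write $x^-=x\cap(-\infty,0]$ and $x^+=x\cap[1,\infty)$. Fix a type and drop the index $j$. Consider a sequence of Bernoulli trials on $\Z$ with success probability $q$. For $u\subset(-\infty,0]$ of size $a\ge1$, let $\omega^-(u)$ be the probability that $u$ consists of the last $a$ successes up to time $0$. For $v\subset[1,\infty)$ of size $b\ge1$, let $\omega^+(v)$ be the probability that $v$ consists of the first $b$ successes after time $0$. For each fixed size these weights sum to $1$. The formula for $\nu$ gives
\[\nu(u\cup v)=\frac\lambda q\mu_{a+b}\,\omega^-(u)\omega^+(v),\qquad\nu(u)\ge\frac\lambda q\mu_a\,\omega^-(u),\qquad\nu(v)\ge\frac\lambda q\mu_b\,\omega^+(v).\]
By summation, $\nu\{x:x^-=u\}\ge(\lambda/q)a^{-p}\omega^-(u)$, and likewise for $x^+$.

Let $f(x^-)$ and $h(x^+)$ belong to $L^2(\nu)$, with $f(\emptyset)=h(\emptyset)=0$. Put
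\[f_a=a^{-p/2}\sum_{|u|=a}\omega^-(u)|f(u)|,\qquad h_b=b^{-p/2}\sum_{|v|=b}\omega^+(v)|h(v)| .\]
By Jensen's inequality, $(\lambda/q)\sum f_a^2\le\|f\|^2_{L^2(\nu)}$, and the same holds for $h$. Moreover,
\[\mu_{a+b}\le p(a+b)^{-p-1}\le p2^{-p}(ab)^{-p/2}/(a+b).\]
Hilbert's inequality therefore gives
\begin{equation}\label{hilb}
\Big|\int f(x^-)h(x^+)\,d\nu\Big|\le p2^{-p}\frac\lambda q\sum_{a,b\ge1}\frac{f_ah_b}{a+b}\le\rho_p\|f\|_{L^2(\nu)}\|h\|_{L^2(\nu)},\qquad\rho_p=4p2^{-p}.
\end{equation}
The numbers $\rho_p$ decrease from $\rho_4=1$ to $0$.

\medskip

(iii) \emph{$P$ is strongly mixing.} Fix $p$. Call a type $j$ \emph{high} if $p_j\ge p$, and \emph{low} otherwise. Restrict $\nu$ to the high types. Let $H^\pm\subset L^2(\nu)$ be the closed subspace of functions of $(j,x^\pm)$ that vanish when $x^\pm=\emptyset$. By (\ref{hilb}) and the Cauchy--Schwarz inequality, the product of the orthogonal projections on $H^-$ and $H^+$ has norm at most $\rho_p$.

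We use Theorem 1.1 of Last and Penrose (2011): square integrable functions $U,U'$ of a Poisson process with $\sigma$-finite intensity $\nu$ satisfy
\[\Cov(U,U')=\sum_{i\ge1}\frac1{i!}\langle T_iU,T_iU'\rangle_{L^2(\nu^{\otimes i})}.\]
Here $T_iU(z_1,\ldots,z_i)=\E D_{z_1}\cdots D_{z_i}U$, and $D_z$ is the increment caused by adding the point $z$.

Suppose that $U$ depends only on the types and the nonempty past parts of the high clusters. Then $T_iU\in(H^-)^{\otimes i}$. If $U'$ depends in the same way on the future parts, then $T_iU'\in(H^+)^{\otimes i}$. The product of the projections on these tensor powers has norm at most $\rho_p^i\le\rho_p$. Hence
\begin{equation}\label{fock}
|\Cov(U,U')|\le\rho_p(\Var U\,\Var U')^{1/2}.
\end{equation}

There are finitely many low types, and their clusters have finite mean length. So the probability $e_p(g)$ that some low cluster meets both $(-\infty,0]$ and $(g,\infty)$ tends to $0$ as $g\to\infty$. Delete these clusters. An event of $\F_{-\infty}^0$ and an event of $\F_{g+1}^\infty$ then become conditionally independent given the high clusters, and (\ref{fock}) applies to their conditional probabilities. Thus $\alpha(g)\le\rho_p+3e_p(g)$. Letting $g\to\infty$ and then $p\to\infty$ shows that $\alpha(g)\to0$.

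\medskip

(iv) \emph{$\widehat m_k\to0$ in $P$-probability.} Let $C_j$ be the number of points of type $j$ clusters in $[1,k]$, counted with multiplicity. It bounds the number of occurrences of the value $j$. We have
\[\E C_j=k\lambda_j\E N\le\frac{2k}{p_jn_j}\le\frac k{2n_j},\qquad\Var C_j\le k\lambda_j\E N^2\le\frac{3k}{p_jn_j}.\]
Use $P(C_j\ge1)\le\E C_j$ when $n_j\ge k$, and Chebyshev's inequality otherwise. This gives
\[P(\widehat m_k=1)\le\sum_{j\in\mathcal J}\frac{12}{p_j}\min\Big(\frac k{n_j},\frac{n_j}k\Big).\]
Each minimum tends to $0$ as $k\to\infty$, their sum is at most $4$, and $p_j\to\infty$. So the right side tends to $0$.

\medskip

(v) \emph{The alternatives.} Let $j\in\mathcal J$ and $p=p_j$. Take Bernoulli trials on $\Z$ with success probability $q_j$, independent of the clusters, and replace $Y_t$ by $j$ at every success. The resulting law $Q_j$ is stationary and strongly mixing. We check the conditions of Lemma \ref{lem_low}.

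Condition (a) holds because $n_{j-1}q_j=L_p/(20j)\to0$; indeed $L_p\le(2j)^{1/8}$.

For $k\ge n_j/r(j)$ we have $kq_j\ge A$ and $k/n_j\le kq_j/2$. Chebyshev's inequality for the number of successes gives $Q_j(\widehat m_k\ne1)\le4/A$. So (\textbf{P2}) implies (b).

For (c), let $\mathcal K$ be the set of clusters of type $j$ with $-n_j<t_1\le0$ and $N\ge L_p$. Its intensity is $d_j=1/(pL_p^p)\ge J_p^{-1/2}$. Hence $d_j\to0$ and $\sum_{j\in\mathcal J}d_j=\infty$. With probability $d_je^{-d_j}$, the Poisson process has exactly one cluster in $\mathcal K$. Its conditional law given this event is obtained by removing all clusters in $\mathcal K$ and adding one independent cluster drawn from the normalized restriction of $\nu$ to $\mathcal K$. We may take the points $t_2,\ldots,t_N$ of the added cluster to be the first $N-1$ successes after $t_1$ in the trials that define $Q_j$.

Under this coupling, the conditioned series and the series with law $Q_j$ agree on $[1,n_j]$ unless one of the following occurs:
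\begin{itemize}
\item some cluster was removed, which has probability at most $d_j$;
\item a cluster of type greater than $j$ meets $[1,n_j]$, which has probability at most $\sum_{i>j}n_j/n_i\to0$;
\item there are at least $L_p$ successes in $(-n_j,n_j]$, which has probability at most $2n_jq_j/L_p=1/10$.
\end{itemize}
Thus $P(B)\ge d_je^{-d_j}\big(Q_j(B)-1/10-o(1)\big)$, uniformly in $B\in\F_1^{n_j}$. This gives (c) with $\delta_j=d_j/4$.

By Lemma \ref{lem_low}, $P(\widetilde m_n\to0)<1$. In view of (iii) and (iv), (\textbf{P1}) fails, and the proof is complete. \fin

\end{document}
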